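# Slowing Down Asynchronous Games: Near-Optimal Min-Max Optimization under Data-Dependent Delays with Multiscale Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous workers speed up stochastic min-max optimization when their delays are independent of the data. When running time depends on the sample, the available guarantees decay as $\sqrt{M/T}$ for $M$ workers and $T$ updates, so additional workers bring no speedup. We remove this loss for monotone variational inequalities with Lipschitz sample operators, which include smooth convex–concave games. Our method combines the ordered estimator of Dahan et al. (2026) with *multiscale momentum*, an update whose iterates move slowly under every monotone operator, even when the evaluation errors are adversarial. The last iterate has residual $\tilde O(1/\sqrt T+M/T)$, with no bound on the delays and no dependence on the dimension. A lower bound for all algorithms shows that this rate is optimal up to logarithmic factors.

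## 1 Introduction

Distributionally robust learning, constrained learning and self-play all require an equilibrium rather than a minimizer. Their standard theoretical model is the monotone variational inequality, which contains convex–concave min-max problems. At scale, such problems are solved by many workers, and it is natural to let each worker report whenever it finishes. Games are unusually sensitive to the resulting staleness: even small delays can make the extragradient method diverge (Adibi et al., 2024).

If delays are independent of the samples, there is a simple remedy. The server discards stale results and forms mini-batches from the fresh ones (Tyurin and Richtárik, 2023; Attia et al., 2024). Applied to stochastic mirror-prox (Juditsky et al., 2011), this gives a duality gap of order $1/\sqrt T+M/T$.

Running time, however, often depends on the sample. In self-play, for instance, the length of a match is correlated with its outcome. Discarding slow results then changes the game being solved. One can instead keep every result and apply regret bounds for delayed online learning (Quanrud and Khashabi, 2015; Hsieh et al., 2022). This avoids the bias but gives a gap of order $\sqrt{M/T}$. Accuracy $\varepsilon$ then costs $1/\varepsilon^2$ updates *per worker*, however many workers there are.

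For smooth convex minimization, Dahan et al. (2026) resolved this conflict. They write the gradient estimator as a sum of increments and give each late increment the weight it would have had without delay. The estimator then differs from an ideal one by at most $M-1$ terms. These terms are small because the query points, which are produced by Anytime averaging, move by only $O(1/t)$ per step.

That last ingredient is specific to minimization. In a game the iterates rotate around the equilibrium, so they can travel far while making little progress. This leaves open whether min-max problems admit a parallel speedup under data-dependent delays. We show that they do, and we determine the optimal rate up to logarithmic factors.

**Our Contributions.**

- We give an asynchronous method for constrained monotone variational inequalities whose last iterate has residual
$$\tilde O\left(\frac{\sigma+\sigma_LD}{\sqrt T}+\frac{(G+LD)M}{T}\right)$$
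under arbitrary data-dependent delays (Theorem 4.2). The parameters are defined in Section 2. The cost of accuracy $\varepsilon$ drops from $M/\varepsilon^2$ to $\tilde O(1/\varepsilon^2+M/\varepsilon)$ updates.
- We introduce multiscale momentum and prove a deterministic stability theorem for it (Theorem 4.1). For every monotone operator, evaluation errors of order $1/t$ lead to steps and residuals of order $\tilde O(1/t)$.
- We prove a matching lower bound for all algorithms (Theorem 4.3). It already holds for the duality gap of a bilinear game in two variables.

**Related Work.** Adibi et al. (2024) analyze min-max methods with exact gradients and bounded delays. Hsieh et al. (2022) study optimistic online learning with delayed feedback, and a recent preprint (arXiv:2612.09460) studies the round complexity of delayed first-order methods for monotone variational inequalities. We know of no earlier guarantee for games that has an $M$-independent leading term when delays depend on the samples.

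Our estimator, and its decomposition into an ideal part and a pending part, are due to Dahan et al. (2026). They build on STORM (Cutkosky and Orabona, 2019), Anytime-SGD (Cutkosky, 2019) and $\mu^2$-SGD (Dahan and Levy, 2025).

Without delays, anchoring at the initial point gives optimal residuals for exact oracles (Halpern, 1967; Yoon and Ryu, 2021). Its variance-reduced stochastic version has rate $T^{-1/3}$ (Cai et al., 2022). Multi-stage methods with anchors of geometrically increasing strength reach $\tilde O(T^{-1/2})$ (Allen-Zhu, 2018; Chen and Luo, 2024). Recent work on last iterates includes Zheng et al. (2026) and Kim and Alacaoglu (2026). Several momentum buffers have also been used to damp oscillations in minimization (Lucas et al., 2019).

The proof of our stability theorem draws on two older ideas. Comparing two iterates by matching their averaging weights comes from the analysis of Mann iterations (Cominetti et al., 2014; Bravo and Cominetti, 2018). Propagating a concave modulus of continuity comes from the regularity theory of partial differential equations (Ishii and Lions, 1990; Kiselev et al., 2007).

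## 2 Settings

Let $\mathcal K\subseteq\mathbb R^d$ and $F(x):=\mathbb E_{z\sim\mathcal D}[F(x;z)]$. We seek $x^\star\in\mathcal K$ with $\langle F(x^\star),x-x^\star\rangle\ge0$ for all $x\in\mathcal K$. A min-max problem $\min_u\max_v\mathbb E f(u,v;z)$ corresponds to $x=(u,v)$ and $F=(\nabla_uf,-\nabla_vf)$.

We measure accuracy by
$$\operatorname{res}(x):=\min_{n\in N_{\mathcal K}(x)}\|F(x)+n\|,\qquad \operatorname{Gap}(x):=\max_{x'\in\mathcal K}\langle F(x),x-x'\rangle,$$
where $N_{\mathcal K}(x)$ is the normal cone. The residual is the stronger criterion. On a domain of diameter $D$ we have $\operatorname{Gap}\le D\cdot\operatorname{res}$, and $\operatorname{Gap}$ bounds the duality gap of a convex–concave problem (Appendix A).

**Asynchronous Protocol.** There is one server and there are $M$ workers. In iteration $t$, the server sends job $t$ to a free worker. The worker draws a fresh sample $z_t\sim\mathcal D$, independent of the past, and evaluates $F(\cdot;z_t)$ at two points named in the job. If $t\ge M$, all workers are now busy, and the server waits for one job to return.

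A scheduler decides which job returns. It may use all iterates and all samples drawn so far, including those of unfinished jobs, and it may withhold a job forever. We write $\mathcal T(t)\subseteq[t]$ for the jobs still pending at the end of iteration $t$. Thus $|\mathcal T(t)|\le M-1$.

**Assumptions.** We use operator versions of the assumptions of Dahan et al. (2026). The sample operators need not be monotone.

**Assumption 2.1 (Lipschitz monotone operator).** The set $\mathcal K$ is nonempty, compact and convex, with diameter at most $D$. For all $x,x'\in\mathcal K$ and all $z$,
$$\langle F(x)-F(x'),x-x'\rangle\ge0,\qquad\|F(x;z)-F(x';z)\|\le L\|x-x'\|,$$
where $L>0$. Hence there is $\sigma_L\in[0,L]$ with
$$\mathbb E\|F(x;z)-F(x';z)-F(x)+F(x')\|^2\le\sigma_L^2\|x-x'\|^2 .$$

**Assumption 2.2 (Bounded samples at the initial point).** For the initial point $x_1\in\mathcal K$ and some $G>0$, we have $\|F(x_1;z)\|\le G$ for all $z$. Hence there is $\sigma\in[0,G]$ with $\mathbb E\|F(x_1;z)-F(x_1)\|^2\le\sigma^2$.

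**Notations.** The norm is Euclidean, $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, and $x_s:=x_1$ for $s\le0$. For a horizon $T$ and a failure probability $\delta\in(0,1)$, put
$$\ell:=\lceil\log_2T\rceil+1,\qquad\iota:=\ln(2/\delta),$$
$$B_0:=G(M+2\iota)+\sigma\sqrt{2T\iota},\qquad B_1:=L(M+2\iota)+\sigma_L\sqrt{2T\iota}.$$
The symbol $\tilde O$ hides powers of $\ell$ and $\iota$.

## 3 Ordered Estimation of a Monotone Operator

**Ordered Increments.** Following Dahan et al. (2026), job $t$ computes
$$\Delta_t:=t\,F(x_t;z_t)-(t-1)\,F(x_{t-1};z_t).\tag{1}$$
The coefficients are fixed when the job is sent, and they do not change if it is late. The server sums the increments it has received:
$$d_t:=\frac1t\sum_{k\in[t]\setminus\mathcal T(t)}\Delta_k.\tag{2}$$
The conditional means $\bar\Delta_k:=kF(x_k)-(k-1)F(x_{k-1})$ sum to $tF(x_t)$. Therefore
$$t\,(d_t-F(x_t))=\underbrace{\sum_{k=1}^t(\Delta_k-\bar\Delta_k)}_{\text{ideal error}}-\underbrace{\sum_{k\in\mathcal T(t)}\Delta_k}_{\text{pending terms}}.\tag{3}$$
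The first sum is a martingale for every scheduler, and the second has fewer than $M$ terms. Neither fact requires $F$ to be a gradient.

**Lemma 3.1 (Estimation along slow trajectories).** *Suppose Assumptions 2.1 and 2.2 hold, and that each $x_{t+1}\in\mathcal K$ is determined by the first $t$ iterations. Fix a number $V\ge D$. With probability at least $1-\delta$, the following holds for all $t\le T$. If $\|x_{k+1}-x_k\|\le V/k$ for all $1\le k<t$, then*
$$t\,\|d_t-F(x_t)\|\le B_0+2(B_1-L)V .$$

**What Remains.** Lemma 3.1 turns the asynchronous problem into a deterministic one. We have an oracle whose error is $\tilde O((M+\sqrt T)/t)$, provided that the queries move by $\tilde O(D/t)$ per step. The scheduler influences the direction of this error. We therefore need an update that both converges and respects the speed limit for *every* error sequence of this size.

## 4 Near-Optimality via Multiscale Momentum

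### 4.1 The Obstacle: Rotation

The following heuristics motivate the construction and are not used in the proofs. Consider the game $\min_u\max_v\omega uv$, where $\omega\in(0,L]$ is unknown. With step size $\eta$, descent–ascent and extragradient circle the equilibrium at angular speed about $\eta\omega$. This is far above the speed limit.

The usual ways to slow an algorithm down do not help. Anytime averaging behaves like $\ddot x+\frac3t\dot x+2\eta F(x)=0$, whose solutions spiral outward in this game. Anchoring at $x_1$ gives short steps with an exact oracle, but it damps only at rate $1/t$. An error that rotates at the game's own frequency builds the circular motion up again.

A moving average of past iterates does damp a rotation, provided its memory is comparable to the period. Since the period is unknown, we keep one average for each dyadic time scale.

### 4.2 Multiscale Momentum

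For $j=0,\dots,\ell-1$, let $\beta_j:=2^{-j}$ and $w_1^{(j)}:=x_1$, and put $Z:=\sum_j\beta_j$. Given a direction $d_t$, we update
$$y_t=\frac1Z\sum_{j=0}^{\ell-1}\beta_jw_t^{(j)},\qquad x_{t+1}=\Pi_{\mathcal K}(y_t-\eta d_t),\qquad w_{t+1}^{(j)}=(1-\beta_j)w_t^{(j)}+\beta_jx_{t+1}.\tag{4}$$
The point $y_t$ places weight about $1/h$ on iterates that are at least $h$ steps old, which supplies damping at every scale. Yet the mean age under these weights is at most $\ell$, so progress slows only by a logarithmic factor.

**Theorem 4.1 (Stability under arbitrary errors).** *Let $F$ be monotone on a compact convex set $\mathcal K$ of diameter at most $D$. Run (4) with any $\eta>0$ and any vectors $d_1,\dots,d_N$, where $N\le T$. Suppose that*
$$\eta\,\|d_t-F(x_{t+1})\|\le\mathcal E/t\qquad\text{for all }t\le N,$$
*and put $W:=48\ell\mathcal E+16\ell^2D$. Then*
$$\|x_{N+1}-x_N\|\le\frac WN,\qquad\operatorname{res}(x_{N+1})\le\frac{3\ell W}{\eta N}.$$

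The proof compares two iterates that are $h$ steps apart. Their averages share weight about $1/h$ on a common past, and this shared part pulls them together. The remaining weight refers to pairs of iterates whose separation in time is still $h$ on average. A concave function of the separation, namely $h\ln(eT/h)$, therefore decreases by a constant in each comparison. This decrease pays for the errors.

### 4.3 Combining Multiscale Momentum and Ordered Estimation

Short steps keep the estimator accurate by Lemma 3.1. An accurate estimator keeps the steps short by Theorem 4.1. For a small enough fixed step size, the two statements sustain each other.

> **Algorithm 1: Asynchronous Multiscale Momentum with Ordered Increments**
>
> **Input:** horizon $T$, initial point $x_1\in\mathcal K$, step size $\eta$.
>
> Set $S=0$ and $w^{(j)}_1=x_1$ for $j=0,\dots,\ell-1$.
>
> **For** $t=1,\dots,T$:
> 1. Send $(t,x_t,x_{t-1})$ to a free worker, which starts computing $\Delta_t$ by (1).
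> 2. If $t\ge M$, wait for one increment $\Delta_k$ and set $S\leftarrow S+\Delta_k$.
> 3. Set $d_t=S/t$ and apply (4).
>
> **Output:** $x_{T+1}$.

**Upper Bound for Data-Dependent Delays.**

**Theorem 4.2 (Monotone operators under data-dependent delays).** *Suppose Assumptions 2.1 and 2.2 hold, and run Algorithm 1 with $0<\eta\le1/(192\ell B_1)$. For every scheduler, with probability at least $1-\delta$,*
$$\operatorname{res}(x_{t+1})\le\frac{288\,\ell^2B_0}{t}+\frac{96\,\ell^3D}{\eta t}\qquad\text{for all }t\le T.$$
*In particular, the choice $\eta=1/(192\ell B_1)$ gives*
$$\frac{\operatorname{Gap}(x_{T+1})}{D}\le\operatorname{res}(x_{T+1})\le O\left(\frac{\ell^2B_0+\ell^4DB_1}{T}\right)=\tilde O\left(\frac{\sigma+\sigma_LD}{\sqrt T}+\frac{(G+LD)M}{T}\right).$$

**Lower Bound for Data-Dependent Delays.**

**Theorem 4.3 (Bilinear games under data-dependent delays).** *Let $1\le M\le T$ and $G,L,D>0$. Let $G\sqrt{M/T}\le\sigma\le G$ and $L\sqrt{M/T}\le\sigma_L\le L$. Consider any randomized algorithm that outputs $\hat x\in\mathcal K$ after at most $T$ returned jobs, even one that sees the sample of each returned job. There are a scheduler and a bilinear game in $\mathbb R^2$ satisfying Assumptions 2.1 and 2.2 such that, with probability at least $1/4$,*
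$$\operatorname{res}(\hat x)\ge\frac{\operatorname{Gap}(\hat x)}D\ge\frac1{72}\min\left\{G,\ \frac{\sigma+\sigma_LD}{\sqrt T}+\frac{(G+LD)M}{T}\right\}.$$

**Remark 4.4 (Optimality).** The initial point has residual at most $G$, so the two theorems match up to logarithmic factors throughout the range of Theorem 4.3. That range includes $\sigma=G$ and $\sigma_L=L$, which imposes no restriction on the variances. For this class, the optimal residual is
$$\tilde\Theta\left(\min\left\{G,\ (G+LD)\left(\tfrac1{\sqrt T}+\tfrac MT\right)\right\}\right),$$
and the optimal gap is $D$ times this quantity. Up to about $\sqrt T$ workers can therefore be used without affecting the leading term.

**Remark 4.5 (Tuning and cost).** The step size is fixed. It does not depend on $G$, $\sigma$, $D$ or the realized delays. The method uses one sample per job and has no inner loops or restarts. The server stores $O(\log T)$ vectors and performs one projection per iteration.

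**Remark 4.6 (Unbounded domains).** Suppose $\mathcal K$ is only closed and convex, and that a solution lies within a known distance $R>0$ of $x_1$. We can run Algorithm 1 on the intersection of $\mathcal K$ with the ball of radius $2R$ around $x_1$. By Lemma A.2, the residual bound of Theorem 4.2 then holds for $\mathcal K$, with $D=4R$ and an extra factor of $4$. For unconstrained games it bounds $\|F(x_{T+1})\|$.

## 5 Conclusions and Future Work

Under data-dependent delays, monotone games can be solved at rate $\tilde O(1/\sqrt T+M/T)$ in the last iterate, and no algorithm improves on this by more than logarithmic factors. Ordered increments reduce the problem to moving slowly under adversarial errors, and multiscale momentum solves the reduced problem.

Our results are theoretical, and we have not optimized the constants or the logarithms. Natural next steps are to determine which logarithms are necessary, to remove the need to know $T$, and to treat non-Euclidean geometries.

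## Appendix A Technical Preliminaries

**Relations Among the Criteria.** If $n\in N_{\mathcal K}(x)$ and $x'\in\mathcal K$, then $\langle n,x-x'\rangle\ge0$. Hence
$$\langle F(x),x-x'\rangle\le\langle F(x)+n,x-x'\rangle\le D\|F(x)+n\|,$$
which gives $\operatorname{Gap}\le D\cdot\operatorname{res}$. For a convex–concave $f$, with $x=(u,v)$ and $x'=(u',v')$, the two gradient inequalities give $f(u,v')-f(u',v)\le\langle F(x),x-x'\rangle$. So $\operatorname{Gap}$ bounds the duality gap, with equality for bilinear games.

We use the Bernstein form of a martingale inequality of Pinelis.

**Lemma A.1 (Pinelis, 1994, Theorem 3.4).** *Let $\xi_1,\dots,\xi_T$ be martingale differences in a Hilbert space, with respect to a filtration $(\mathcal F_t)$. Suppose that almost surely $\|\xi_t\|\le a$ and $\sum_t\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le b^2$. Then, for $r>0$,*
$$\Pr\Big[\max_{t\le T}\Big\|\sum_{k\le t}\xi_k\Big\|\ge r\Big]\le2\exp\Big(-\frac{r^2}{2b^2+2ar/3}\Big).$$
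*In particular, the maximum is at most $b\sqrt{2\iota}+\frac23a\iota$ with probability at least $1-\delta$.*

The next lemma is needed only for Remark 4.6.

**Lemma A.2.** *Let $F$ be monotone on a closed convex set $\mathcal K\ni x_1$, with a solution $x^\star$ satisfying $\|x^\star-x_1\|\le R$, where $R>0$. Let $\mathcal K'=\{x\in\mathcal K:\|x-x_1\|\le2R\}$. Then $\operatorname{res}_{\mathcal K}(x)\le4\operatorname{res}_{\mathcal K'}(x)$ for all $x\in\mathcal K'$.*

*Proof.* The set $\mathcal K$ meets the interior of the ball, so the normal cone of $\mathcal K'$ is the sum of the two normal cones. If $\|x-x_1\|<2R$, the residuals coincide.

Otherwise, write the vector attaining $\operatorname{res}_{\mathcal K'}(x)$ as $r=F(x)+n+\nu e$, where $n\in N_{\mathcal K}(x)$, $\nu\ge0$ and $e=(x-x_1)/(2R)$. Monotonicity gives $\langle F(x)+n,x-x^\star\rangle\ge0$. Also $\langle e,x-x^\star\rangle\ge R$. Hence
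$$\nu R\le\langle r,x-x^\star\rangle\le3R\|r\|,$$
and so $\|F(x)+n\|\le\|r\|+\nu\le4\|r\|$. ∎

## Appendix B Multiscale Momentum Analysis

**The Weights.** Unrolling (4), with the convention $0^0=1$, gives
$$y_t=\sum_{r\ge1}\pi_r\,x_{t+1-r},\qquad\pi_r:=\frac1Z\sum_{j=0}^{\ell-1}\beta_j^2(1-\beta_j)^{r-1}.$$
The tails of these weights are
$$q_h:=\sum_{r\ge h}\pi_r=\frac1Z\sum_{j=0}^{\ell-1}\beta_j(1-\beta_j)^{h-1}.$$

**Lemma B.1.** *The weights $\pi_r$ are nonnegative, nonincreasing, and sum to $1$. Moreover, $\sum_rr\pi_r\le\ell$, and $q_h\ge1/(8h)$ for all $h\in[T]$.*

*Proof.* The first three properties follow from the formulas above, since $q_1=1$. We have $1\le Z<2$, so
$$\sum_rr\pi_r=\sum_{h\ge1}q_h=\ell/Z\le\ell.$$
For $h\in[T]$, take $j=\lceil\log_2h\rceil\le\ell-1$. Then $\beta_j\in(\frac1{2h},\frac1h]$. The function $\beta(1-\beta)^{h-1}$ is nondecreasing on $[0,1/h]$. Together with Bernoulli's inequality, this gives
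$$\beta_j(1-\beta_j)^{h-1}\ge\frac1{2h}\Big(1-\frac1{2h}\Big)^{h-1}\ge\frac1{4h}.$$
Dividing by $Z<2$ proves the tail bound. ∎

**Comparing Two Times.** Let $\phi$ be a function on integer pairs $s<t$ with at most linear growth. Writing $h=t-s$, define
$$\begin{aligned}\mathcal L\phi(s,t):={}&\sum_{r=1}^{h-1}\pi_r\big[\phi(s,t-r)-\phi(s,t)\big]\\&+\sum_{r\ge1}(\pi_r-\pi_{r+h})\big[\phi(s-r,t)-\phi(s,t)\big]-q_h\,\phi(s,t).\end{aligned}\tag{5}$$
The map $\mathcal L$ is linear, and the coefficients $\pi_r$, $\pi_r-\pi_{r+h}$ and $q_h$ are nonnegative. We first apply $\mathcal L$ to the distances $\rho(s,t):=\|x_t-x_s\|$.

**Lemma B.2.** *Under the hypotheses of Theorem 4.1, let $2\le s<t\le N+1$ and $x_s\ne x_t$. Then*
$$\mathcal L\rho(s,t)\ge-\frac{2\mathcal E}{s-1}.$$

*Proof.* For $2\le k\le N+1$, put
$$p_k:=y_{k-1}-x_k=\sum_{r\ge1}\pi_r(x_{k-r}-x_k).$$
The optimality condition of the projection gives $n_k:=p_k-\eta d_{k-1}\in N_{\mathcal K}(x_k)$. Thus
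$$p_k=\eta F(x_k)+n_k+\epsilon_k,\qquad\|\epsilon_k\|=\eta\|d_{k-1}-F(x_k)\|\le\frac{\mathcal E}{k-1}.$$
Let $e:=(x_t-x_s)/\rho(s,t)$. Both $F$ and the normal cone are monotone, so
$$\langle e,p_t-p_s\rangle\ge-\|\epsilon_t\|-\|\epsilon_s\|\ge-\frac{2\mathcal E}{s-1}.\tag{6}$$

We now separate the weight that $p_t$ and $p_s$ place on common iterates:
$$p_t=\sum_{r=1}^{h-1}\pi_r(x_{t-r}-x_t)+\pi_h(x_s-x_t)+\sum_{r\ge1}\pi_{r+h}(x_{s-r}-x_t),$$
$$p_s=\sum_{r\ge1}\pi_{r+h}(x_{s-r}-x_s)+\sum_{r\ge1}(\pi_r-\pi_{r+h})(x_{s-r}-x_s).$$
Subtracting gives
$$p_t-p_s=\sum_{r=1}^{h-1}\pi_r(x_{t-r}-x_t)+\sum_{r\ge1}(\pi_r-\pi_{r+h})(x_s-x_{s-r})-q_h(x_t-x_s).$$
Since $\langle e,x_t-x_s\rangle=\rho(s,t)$, Cauchy–Schwarz gives
$$\langle e,x_{t-r}-x_t\rangle\le\rho(s,t-r)-\rho(s,t),\qquad\langle e,x_s-x_{s-r}\rangle\le\rho(s-r,t)-\rho(s,t).$$
Hence $\langle e,p_t-p_s\rangle\le\mathcal L\rho(s,t)$, and (6) completes the proof. ∎

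Next we construct a function that will dominate $\rho$. Let
$$\psi(h):=\begin{cases}8h\,\big(1+\ln(T/h)\big),&0<h\le T,\\8T,&h>T.\end{cases}$$
This function is nonnegative, concave and differentiable. It satisfies $\psi(1)\le8\ell$, and $\psi(h)-h\psi'(h)=8h$ for $h\le T$.

**Lemma B.3.** *Let $\phi_1(s,t):=\psi(t-s)$ and $\phi_2(s,t):=N-s$. If $s\le N$ and $1\le t-s\le T$, then $\mathcal L\phi_1(s,t)\le-1$ and $\mathcal L\phi_2(s,t)\le\ell$.*

*Proof.* Shifting the index of summation gives
$$\sum_{r\ge1}r(\pi_r-\pi_{r+h})=\sum_{r\ge1}\min\{r,h\}\,\pi_r=\sum_{r=1}^{h-1}r\pi_r+hq_h.\tag{7}$$
By concavity, $\psi(h\pm r)-\psi(h)\le\pm r\psi'(h)$. Using (7) and then Lemma B.1,
$$\begin{aligned}\mathcal L\phi_1(s,t)&\le\psi'(h)\Big[-\sum_{r=1}^{h-1}r\pi_r+\sum_{r\ge1}r(\pi_r-\pi_{r+h})\Big]-q_h\psi(h)\\&=-q_h\big(\psi(h)-h\psi'(h)\big)=-8hq_h\le-1.\end{aligned}$$
For the second function,
$$\mathcal L\phi_2(s,t)=\sum_{r\ge1}r(\pi_r-\pi_{r+h})-q_h(N-s)\le\sum_{r\ge1}r\pi_r\le\ell.\qquad∎$$

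*Proof of Theorem 4.1.*

**Step length.** For $N\le2$ the bound follows from $\|x_{N+1}-x_N\|\le D$. Let $N\ge3$, and define
$$A:=\frac{6\mathcal E+2\ell D}{N},\qquad\Phi:=A\,\phi_1+\frac{2D}N\,\phi_2.$$
We claim that $\rho(s,t)\le\Phi(s,t)$ for all integers $s<t\le N+1$. This holds when $s\le N/2$, because then $\Phi(s,t)\ge D$. Only finitely many pairs remain.

Suppose the claim fails, and choose a violating pair $(s,t)$ with the smallest value of $s+t$. Then $x_s\ne x_t$ and $s\ge(N+1)/2$. In particular, $s\ge2$, $s-1\ge N/3$ and $t-s\le T$.

Every other pair that appears in (5) has a smaller index sum, so $\rho\le\Phi$ there. At $(s,t)$ itself we have $\rho>\Phi$. The coefficients in (5) are nonnegative and $q_h>0$, so $\mathcal L\rho(s,t)<\mathcal L\Phi(s,t)$. Lemmas B.2 and B.3 now give
$$-\frac{6\mathcal E}N\le\mathcal L\rho(s,t)<\mathcal L\Phi(s,t)\le-A+\frac{2\ell D}N=-\frac{6\mathcal E}N,$$
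which is a contradiction. This proves the claim. At the pair $(N,N+1)$, it reads
$$\|x_{N+1}-x_N\|\le A\,\psi(1)\le\frac{48\ell\mathcal E+16\ell^2D}{N}=\frac WN.$$

**Residual.** The hypothesis also holds with any $k\le N$ in place of $N$. Hence $\|x_{k+1}-x_k\|\le W/k$ for all $k\le N$. It follows that
$$\|x_{N+1}-x_{N+1-r}\|\le\frac{2rW}{N}\qquad\text{for all }r\ge1.$$
For $r\le N/2$ this is the triangle inequality over $r$ steps. For $r>N/2$ it follows from $D\le W$. By Lemma B.1,
$$\|p_{N+1}\|\le\frac{2W}N\sum_rr\pi_r\le\frac{2\ell W}N.$$
In the notation of Lemma B.2, $\eta F(x_{N+1})+n_{N+1}=p_{N+1}-\epsilon_{N+1}$. Therefore
$$\eta\operatorname{res}(x_{N+1})\le\frac{2\ell W+\mathcal E}{N}\le\frac{3\ell W}N.\qquad∎$$

## Appendix C Asynchronous Analysis

*Proof of Lemma 3.1.* Let $\mathcal F_t$ be the history of the first $t$ iterations. It includes $z_1,\dots,z_t$, whether or not those jobs have returned. Then $x_t$ is $\mathcal F_{t-1}$-measurable, and $z_t$ is independent of $\mathcal F_{t-1}$.

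Let $I_t$ be the indicator that $\|x_{k+1}-x_k\|\le V/k$ for all $1\le k<t$. It is $\mathcal F_{t-1}$-measurable, so the vectors $\xi_t:=I_t(\Delta_t-\bar\Delta_t)$ are martingale differences. Write
$$\Delta_t=F(x_1;z_t)+\big[F(x_t;z_t)-F(x_1;z_t)\big]+(t-1)\big[F(x_t;z_t)-F(x_{t-1};z_t)\big].$$
When $I_t=1$, we have $\|x_t-x_1\|\le D\le V$ and $(t-1)\|x_t-x_{t-1}\|\le V$. The triangle inequality and Minkowski's inequality then give
$$I_t\|\Delta_t\|\le G+2LV,\qquad\|\xi_t\|\le2(G+2LV),\qquad\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le(\sigma+2\sigma_LV)^2.$$
By Lemma A.1, with probability at least $1-\delta$,
$$\max_{t\le T}\Big\|\sum_{k\le t}\xi_k\Big\|\le(\sigma+2\sigma_LV)\sqrt{2T\iota}+2\iota\,(G+2LV).$$

On this event, consider any $t$ with $I_t=1$. Then $I_k=1$ for all $k\le t$. So the ideal error in (3) equals $\sum_{k\le t}\xi_k$, and each pending term has norm at most $G+2LV$. Since $|\mathcal T(t)|\le M-1$,
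$$\begin{aligned}t\|d_t-F(x_t)\|&\le(M-1+2\iota)(G+2LV)+(\sigma+2\sigma_LV)\sqrt{2T\iota}\\&\le B_0+2(B_1-L)V.\qquad∎\end{aligned}$$

*Proof of Theorem 4.2.* Set
$$V:=96\ell\eta B_0+32\ell^2D,$$
and work on the event of Lemma 3.1 for this deterministic value. We show by induction on $N\in[T]$ that $\|x_{N+1}-x_N\|\le V/N$.

Assume this for all smaller indices, and put $V':=\max\{V,\,N\|x_{N+1}-x_N\|\}$. Lemma 3.1 applies to every $t\le N$. Since $F$ is $L$-Lipschitz and $B_1\ge L$,
$$t\|d_t-F(x_{t+1})\|\le B_0+2(B_1-L)V+LV'\le B_0+2B_1V'\qquad(t\le N).$$
So Theorem 4.1 applies with $\mathcal E=\eta(B_0+2B_1V')$. The step size satisfies $96\ell\eta B_1\le\frac12$, and hence
$$N\|x_{N+1}-x_N\|\le W=48\ell\eta B_0+16\ell^2D+96\ell\eta B_1V'\le\frac{V+V'}2.$$
If $V'>V$, the left side would equal $V'$ and exceed the right side. Thus $V'=V$, which completes the induction and also shows that $W\le V$.

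The residual bound of Theorem 4.1 now gives, for every $N\le T$,
$$\operatorname{res}(x_{N+1})\le\frac{3\ell V}{\eta N}=\frac{288\,\ell^2B_0}N+\frac{96\,\ell^3D}{\eta N}.$$
Substituting $\eta=1/(192\ell B_1)$ and $N=T$ proves the second statement. ∎

## Appendix D Lower Bound Analysis

**The Hard Games.** Let $a:=D/3$, $\mathcal K:=[0,a]\times[-a,a]$ and $x_1:=(0,0)$. Fix $g,\lambda,\gamma>0$, and put $\varepsilon:=(g+\lambda a)\gamma$. The sample $z\in[-1,1]$ has mean $\theta\gamma$, where the sign $\theta\in\{-1,1\}$ is unknown. Define
$$f(u,v;z):=-2\varepsilon u+(g+\lambda u)\,zv,\qquad F(u,v;z)=\big(-2\varepsilon+\lambda zv,\ -(g+\lambda u)z\big).$$
Each sample operator has a skew-symmetric linear part, so it is monotone and $\lambda$-Lipschitz. Assumptions 2.1 and 2.2 therefore hold whenever
$$\lambda\le L,\qquad\lambda^2\operatorname{Var}z\le\sigma_L^2,\qquad2\varepsilon+g\le G,\qquad g^2\operatorname{Var}z\le\sigma^2.\tag{8}$$

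**Lemma D.1.** *Suppose the laws of the algorithm's observations under $\theta=1$ and $\theta=-1$ have total variation distance at most $1/2$. Then, for one of the two signs, $\operatorname{Gap}(\hat x)\ge\varepsilon a$ with probability at least $1/4$.*

*Proof.* The first coordinate of $F$ is at most $-\varepsilon$ on $\mathcal K$, because $\lambda\gamma a\le\varepsilon$. Let $x=(u,v)$ satisfy $\theta v\le0$. Comparing with the point $(a,\theta a)$ gives
$$\operatorname{Gap}(x)\ge\varepsilon(a-u)+(g+\lambda u)\gamma\,(a-\theta v)\ge\varepsilon(a-u)+\varepsilon u=\varepsilon a,$$
where we used $(g+\lambda u)a\ge(g+\lambda a)u$. Write $\hat x=(\hat u,\hat v)$. The total variation bound gives
$$\Pr_{\theta=1}[\hat v\le0]+\Pr_{\theta=-1}[\hat v\ge0]\ge\tfrac12,$$
so one of these probabilities is at least $1/4$. ∎

*Proof of Theorem 4.3.*

**The stochastic term.** Take $g=\sigma/2$, $\lambda=\sigma_L$, $z\in\{-1,1\}$ and
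$$\gamma=\min\Big\{\frac1{4\sqrt T},\ \frac G{4(g+\lambda a)}\Big\}.$$
Then $\varepsilon\le G/4$, and (8) holds. Let the scheduler return jobs in the order they were sent, so that the algorithm sees at most $T$ independent samples. The Kullback–Leibler divergence between the two signs is at most
$$T\gamma\ln\frac{1+\gamma}{1-\gamma}\le4T\gamma^2\le\frac14.$$
By Pinsker's inequality, Lemma D.1 applies, with
$$\varepsilon\ge\frac1{12}\min\Big\{G,\ \frac{\sigma+\sigma_LD}{\sqrt T}\Big\}.$$

**The delay term.** Take $g=G/2$, $\lambda=L$ and
$$\gamma=\min\Big\{\frac M{4T},\ \frac G{4(g+\lambda a)}\Big\}.$$
Let $z=\theta$ with probability $\gamma$, and $z=0$ otherwise. Then $\varepsilon\le G/4$ and $\operatorname{Var}z\le M/T$, so (8) holds by the conditions on $\sigma$ and $\sigma_L$.

The scheduler returns the oldest running job with $z=0$ whenever there is one, and the oldest running job otherwise. Couple the two signs so that the same jobs have nonzero samples. At most $T+M-1\le2T$ jobs are sent before the $T$-th return. By Markov's inequality, with probability at least $1-2T\gamma/M\ge1/2$, fewer than $M$ of them have a nonzero sample.

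On this event, one of the $M$ running jobs always has a zero sample. The same jobs then return under both signs, and all of their samples are zero. Lemma D.1 therefore applies, with
$$\varepsilon\ge\frac1{12}\min\Big\{G,\ \frac{(G+LD)M}{T}\Big\}.$$

**Conclusion.** Choose the construction with the larger $\varepsilon$. Since $a=D/3$,
$$\varepsilon a\ge\frac D{72}\min\Big\{G,\ \frac{\sigma+\sigma_LD}{\sqrt T}+\frac{(G+LD)M}{T}\Big\}.$$
The bound on the residual follows from $\operatorname{Gap}\le D\cdot\operatorname{res}$. ∎
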